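\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry,mathtools,enumerate,hyperref}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\relint}{relint}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{The hierarchy of intersections of projectionally exposed cones is strict in dimension five}
\author{Claude}
\date{Autonomous unpublished manuscript}

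\begin{document}
\maketitle

\begin{abstract}
A closed convex cone is projectionally exposed (p-exposed) if it can be mapped onto each of its faces by a linear projection. Louren\c{c}o, Roshchina and Saunderson found two p-exposed cones in $\R^5$ whose intersection is not p-exposed. We show that this is the first step of an infinite hierarchy. The least number of p-exposed cones in $\R^5$ needed to obtain a given spectrahedral cone as their intersection can be any positive integer, or infinite. We also construct an amenable cone of dimension $5$ that is not a finite intersection of p-exposed cones in any ambient space, although it is a linear image of a p-exposed cone. Dimension $5$ is optimal in both results.
\end{abstract}

\section{Introduction}\label{sec:int}

Several strengthenings of facial exposedness are used in conic optimization. \emph{Projectional exposedness} comes from the work of Borwein and Wolkowicz on facial reduction \cite{BW81}, and \emph{amenability} from the work of Louren\c{c}o on error bounds \cite{L21}. Both are defined in Section~\ref{sec:exp}. The first property implies the second \cite{L21}, and the converse holds in dimension at most four \cite{LRS22}. Symmetric cones are p-exposed \cite{L21}, and so are all homogeneous cones \cite{GIL}.

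The two properties behave differently under intersections. Finite intersections of amenable cones are amenable \cite{LRS22}. In contrast, the main theorem of Louren\c{c}o, Roshchina and Saunderson \cite[Theorem~1.3]{LRS25} provides two p-exposed cones in $\R^5$ whose intersection is not p-exposed. Their amenable cone is thus only one intersection away from being p-exposed. We ask how much further away a five-dimensional amenable cone can be.

Let $\mathsf P_m(n)$ be the class of intersections of $m$, not necessarily distinct, p-exposed cones in $\R^n$. Let $\mathsf S(n)$ be the class of cones in $\R^n$ that become finite intersections of p-exposed cones after $\R^n$ is linearly embedded in some $\R^N$. Equivalently, $\mathsf S(n)$ consists of the linear slices of p-exposed cones. Writing $\mathsf A(n)$ for the amenable cones in $\R^n$, we have
\begin{equation}\label{eq:chain}
\mathsf P_1(n)\subseteq \mathsf P_2(n)\subseteq \mathsf P_3(n)\subseteq\cdots\subseteq\bigcup_{m\ge1}\mathsf P_m(n)\subseteq\mathsf S(n)\subseteq\mathsf A(n).
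\end{equation}
Only finite intersections are of interest, because every closed convex cone is an intersection of half-spaces. The theorem of \cite{LRS25} says that the first inclusion is strict for $n=5$. We settle all the others, starting with the last.

\begin{theorem}\label{thm:main}
There is an amenable cone $\K\subset\R^5$ such that, for every $N$ and every linear embedding of $\R^5$ in $\R^N$, the cone $\K$ is not an intersection of finitely many p-exposed cones in $\R^N$. Moreover, $\K$ is a linear image of a p-exposed cone in $\R^7$.
\end{theorem}

The second assertion shows that the obstruction is specific to intersections. It could not be detected by ruling out conic lifts in the sense of \cite{GPT13}. The remaining inclusions are separated by cones given by explicit linear matrix inequalities.

\begin{theorem}\label{thm:count}
For every $m\ge2$ there is a spectrahedral cone in $\R^5$ that is an intersection of $m$ p-exposed cones in $\R^5$, but not of fewer. There is also a spectrahedral cone in $\R^5$ that is not an intersection of finitely many p-exposed cones in $\R^5$.
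\end{theorem}

The case $m=2$ contains \cite[Theorem~1.3]{LRS25}, as well as a negative answer to \cite[Question~2]{LRS25}. The two theorems together determine \eqref{eq:chain} in every dimension.

\begin{corollary}\label{cor:chain}
If $n\le4$, all the classes in \eqref{eq:chain} coincide. If $n\ge5$, all the inclusions are strict.
\end{corollary}

For Theorem~\ref{thm:main} we borrow the two-step plan of \cite{LRS25}: build the offending configuration first, then remove unwanted faces by sandwiching a convex set between two others. The obstruction itself is different. The one in \cite{LRS25} concerns a single face, whereas ours uses a Cantor set of faces. If $\K$ were a slice of a p-exposed cone, then by Baire's theorem the projections associated with many nearby faces would obey a common bound. We show that they would also be too far apart to fit in a space of finite dimension. Pigeonhole arguments over infinitely many faces have been used before to rule out conic representations, for example by Fawzi \cite{F19}.

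Section~\ref{sec:prel} fixes notation and Section~\ref{sec:tools} contains the general tools, including a short proof of a sandwiching lemma. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Theorem~\ref{thm:count} and Corollary~\ref{cor:chain} are proved in Section~\ref{sec:count}. Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries and notation}\label{sec:prel}

All cones are closed, convex and finite-dimensional, and faces are nonempty. Norms are Euclidean unless stated otherwise. The dual $\K^*$ of a cone $\K$ is the set of linear functionals that are nonnegative on $\K$. If $S$ is a nonempty convex subset of $\K$ and $G$ is the smallest face of $\K$ containing $S$, then
\begin{equation}\label{eq:minface}
\relint S\subseteq\relint G,
\end{equation}
see \cite[(2.2)]{LRS22}.

For a compact convex set $E\subset\R^n$ we put $\K(E)\coloneqq\cone(\{1\}\times E)\subset\R^{n+1}$, and we call the additional coordinate $l$. The faces of $\K(E)$ are $\{0\}$ and the cones $\K(F)$, where $F$ is a face of $E$. An affine function on $\R^n$ is identified with the linear functional on $\R^{n+1}$ that agrees with it on $\{l=1\}$.

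\subsection{Notions of exposedness}\label{sec:exp}

A cone $\K\subseteq\R^n$ is \emph{p-exposed} if for each face $F$ there is a linear map $P:\R^n\to\R^n$ with $P^2=P$ and $P(\K)=F$. Such a map fixes $\lspan F$ pointwise, and if $\K$ has nonempty interior then its range is $\lspan F$. The cone is \emph{amenable} if for each face $F$ there is $\kappa>0$ with
\[
\dist(v,F)\le\kappa\dist(v,\K)\qquad\forall v\in\lspan F.
\]
We call $\K$ a \emph{slice} of a cone $\LL\subseteq\R^N$ if $\K=A^{-1}(\LL)$ for an injective linear map $A:\R^n\to\R^N$. A \emph{spectrahedral} cone is the preimage of a positive semidefinite cone under a linear map. We use the following known results.
\begin{enumerate}[(F1)]
\item Positive semidefinite cones are p-exposed, and p-exposed cones are amenable \cite[Propositions~33 and~9]{L21}.
\item Slices, finite products and finite intersections of amenable cones are amenable \cite[Proposition~3.4]{LRS22}.
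\item Amenable cones of dimension at most four are p-exposed \cite[Corollary~6.4]{LRS22}.
\end{enumerate}
It is immediate from the definition that subspaces are p-exposed, and that faces and finite products of p-exposed cones are p-exposed cones. An intersection $\LL_1\cap\dots\cap\LL_m$ is a slice of $\LL_1\times\dots\times\LL_m$. Conversely, a slice of $\LL$ is isomorphic to the intersection of $\LL$ with a subspace. So the two descriptions of $\mathsf S(n)$ agree, and \eqref{eq:chain} follows from (F1) and (F2).

We verify amenability with the following criterion, which is a version of results in \cite[Sections~3 and~4]{LRS22}.

\begin{lemma}\label{lem:amen}
Let $E\subset\R^n$ be compact and convex. Suppose that for each proper face $F$ of $E$ with more than one point there is $\kappa$ such that $\dist(p,F)\le\kappa\dist(p,\aff F)$ for all $p\in E$. Then $\K(E)$ is amenable.
\end{lemma}
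\begin{proof}
The assumed inequality is trivial when $F$ is a point or $F=E$, so let $F$ be any face of $E$. Write $\dist(p,\aff F)=\norm{Bp-b}$ with $B$ linear. The linear map $(l,p)\mapsto Bp-lb$ vanishes on $V\coloneqq\lspan\K(F)$, so $\dist(p,\aff F)$ is at most a constant times $\dist((1,p),V)$. By homogeneity there is $\kappa'$ with $\dist(u,\K(F))\le\kappa'\dist(u,V)$ for all $u\in\K(E)$. Given $v\in V$, let $u$ be its nearest point in $\K(E)$. Then
\[
\dist(v,\K(F))\le\norm{v-u}+\kappa'\dist(u,V)\le(1+\kappa')\dist(v,\K(E)).\qedhere
\]
\end{proof}

\section{Sandwiching sets and extending functionals}\label{sec:tools}

\subsection{Sandwiching convex sets}

The next lemma is a variant of \cite[Lemma~3.2 and Proposition~3.8]{LRS25}. It allows the two sets to touch along many faces and makes no assumption on supporting hyperplanes. An explicit formula replaces the intersection of balls used there.

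\begin{lemma}\label{lem:sandwich}
Let $g:\R^n\to\R$ be concave and positive somewhere, and suppose that $C\coloneqq\{g\ge0\}$ is compact. Let $D\subseteq C$ be compact and convex. Then there is a compact convex set $E$ with nonempty interior such that $D\subseteq E\subseteq C$ and every nondegenerate segment in $\partial E$ lies in $D\cap\{g=0\}$.
\end{lemma}
\begin{proof}
Choose $c$ with $g(c)>0$. By concavity, replacing $D$ with $\conv(D\cup\{c\})$ does not change $D\cap\{g=0\}$, so we may assume $c\in D$. Choose $R$ with $\norm p<R$ on $C$. On the open ball of radius $R$ define
\[
\delta(p)\coloneqq\dist(p,D),\qquad w(p)\coloneqq R^2-\norm p^2,\qquad \psi\coloneqq\delta^2/w .
\]
The function $\delta$ is convex and $w$ is strictly concave. If $q$ is the midpoint of two distinct points $p,p'$ of the ball, then
\begin{equation}\label{eq:mid}
\psi(q)\le\frac{(\delta(p)+\delta(p'))^2}{2(w(p)+w(p'))}\le\frac{\psi(p)+\psi(p')}2 .
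\end{equation}
The first inequality is strict if $\delta(q)>0$, and the second is the Cauchy--Schwarz inequality. In particular, the continuous function $\psi$ is convex. Hence
\[
E\coloneqq\{p\in C\mid g(p)\ge\psi(p)\}
\]
is compact and convex, and it contains $D$.

Points of $E$ where $g>\psi$, such as $c$, are interior to $E$. So $g=\psi$ on $\partial E$. On a nondegenerate segment in $\partial E$ the function $\psi$ is therefore both convex and concave, hence affine. By the strict case of \eqref{eq:mid}, $\delta$ vanishes on the relative interior of the segment. Thus the segment lies in $D$, and $g=\psi=0$ on it.
\end{proof}

\subsection{Slices of projectionally exposed cones}

We now extract a necessary condition for being a slice. The first step, extending functionals to the larger cone, is the usual one in the theory of cone factorizations \cite{GPT13}. The point is that $\hat y$ below does not depend on $F$.

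\begin{lemma}\label{lem:slice}
Let $\K\subseteq\R^n$ be a slice of a p-exposed cone, with nonempty interior. Then there are an integer $N$, a linear functional $\hat y$ on $\R^N$ for each $y\in\K^*$, and a linear map $B_F:\R^n\to\R^N$ for each face $F$ of $\K$, such that
\begin{enumerate}[$(i)$]
\item $\hat y\circ B_F\in\K^*$;
\item $\hat y\circ B_F=y$ on $\lspan F$;
\item for each $F$ and $e\in\relint F$ there is $c>0$ such that $\norm{\hat y\circ B_F}\le c\,y(e)$ for all $y\in\K^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\K=A^{-1}(\LL)$ with $\LL\subseteq\R^N$ p-exposed. Replace $\LL$ by its smallest face containing $A(\K)$, and $\R^N$ by the span of that face, which contains $A(\R^n)$. By \eqref{eq:minface}, the range of $A$ now meets the interior of $\LL$. Under this condition every $y\in\K^*$ equals $\hat y\circ A$ for some $\hat y\in\LL^*$ \cite[Corollary~16.3.2]{Ro70}.

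Given $F$, let $G$ be the smallest face of $\LL$ containing $A(F)$. Let $P$ be a projection with $P(\LL)=G$ and put $B_F\coloneqq PA$. Then $(i)$ holds because $B_F(\K)\subseteq\LL$, and $(ii)$ holds because $P$ fixes $A(\lspan F)$. Finally, $Ae\in\relint G$ and the range of $B_F$ lies in $\lspan G$. So there is $c>0$ with $cAe\pm B_Fv\in G$ whenever $\norm v\le1$. Applying $\hat y$ gives $(iii)$.
\end{proof}

Finite dimensionality will enter through the standard volume bound for packings.

\begin{lemma}\label{lem:pack}
Let $b_1,\dots,b_M\in\R^N$ and $\alpha,\beta>0$. Suppose that for all $i\ne j$ there is a linear functional $y$ with $|y(b_i)-y(b_j)|\ge\beta$ and $\max_k|y(b_k)|\le\alpha$. Then $M\le(1+2\alpha/\beta)^N$.
\end{lemma}
\begin{proof}
Give the span of the $b_k$ the norm with unit ball $\conv\{\pm b_1,\dots,\pm b_M\}$. In this norm the $b_k$ are at mutual distance at least $\beta/\alpha$. The open balls of radius $\beta/(2\alpha)$ around them are disjoint and lie in the ball of radius $1+\beta/(2\alpha)$ around the origin. Now compare volumes.
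\end{proof}

\section{Intersections in an arbitrary ambient space}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. The cone will be $\K(E)$ for a compact convex set $E\subset\R^4$.

\subsection{The key construction}

We write points of $\R^4$ as $p=(x,z,s)$ with $x\in\R^2$. The set $E$ will have a two-dimensional face over each point of a Cantor subset of the parabola $s=z^2$. Slightly above each gap of the Cantor set we add one point, which protrudes beyond the neighbouring faces in a direction specific to that gap.

Let $\Omega\coloneqq\{-1,1\}^{\mathbb N}$, with the product topology. Let $W$ be the set of finite words in $-1$ and $1$, including the empty word, and let $|\nu|$ be the length of $\nu\in W$. We regard a word as an infinite sequence by appending zeros. For $\sigma\in\Omega\cup W$ and $\nu\in W$ put
\begin{gather*}
t_\sigma\coloneqq\sum_{k\ge1}\sigma_k1000^{-k},\qquad
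\theta_\sigma\coloneqq3\sum_{k\ge1}\sigma_k4^{-k},\qquad
u_\sigma\coloneqq(\cos\theta_\sigma,\sin\theta_\sigma),\\
d_\nu\coloneqq\tfrac12\,1000^{-|\nu|-1},\qquad \eta_\nu\coloneqq2^{|\nu|}.
\end{gather*}
Then $|t_\sigma|\le1/999$ and $|\theta_\sigma|\le1$. If $\sigma$ and $\sigma'$ first differ at position $k$, summing geometric series gives
\begin{equation}\label{eq:scales}
\tfrac12\,1000^{-k}\le|t_\sigma-t_{\sigma'}|\le3\cdot1000^{-k},\qquad|\theta_\sigma-\theta_{\sigma'}|\ge4^{-k}.
\end{equation}
We have $\norm{u_\sigma+u_{\sigma'}}=2\cos((\theta_\sigma-\theta_{\sigma'})/2)$, and $\cos a\le1-a^2/3$ for $|a|\le1$. Hence
\begin{equation}\label{eq:snow}
|t_\sigma-t_{\sigma'}|\le\tfrac1{10}(\theta_\sigma-\theta_{\sigma'})^2\le2-\norm{u_\sigma+u_{\sigma'}}\qquad\forall\sigma,\sigma'\in\Omega\cup W.
\end{equation}
Any $\sigma\ne\nu$ differs from the word $\nu$ at some position $k\le|\nu|+1$, so
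\begin{equation}\label{eq:gap}
|t_\sigma-t_\nu|\ge d_\nu\qquad\forall\sigma\ne\nu .
\end{equation}
Finally, directly from the definition of $t_\omega$,
\begin{equation}\label{eq:side}
d_\nu\le\omega_{|\nu|+1}(t_\omega-t_\nu)\le3d_\nu\qquad\text{if $\omega\in\Omega$ begins with $\nu$.}
\end{equation}

Define
\[
f(x,z)\coloneqq\sup_{\nu\in W}\bigl(\norm{x+u_\nu}+|z-t_\nu|\bigr)-2 .
\]
This function is convex, and it is $1$-Lipschitz in each of $x$ and $z$. For $\omega\in\Omega$ and $\nu\in W$ let
\begin{gather*}
S_\omega\coloneqq\{x\in\R^2\mid f(x,t_\omega)\le0\},\qquad F_\omega\coloneqq S_\omega\times\{(t_\omega,t_\omega^2)\},\\
p_\nu\coloneqq(u_\nu,\;t_\nu,\;t_\nu^2+d_\nu/\eta_\nu).
\end{gather*}
The set $S_\omega$ contains the disk of radius $1/2$ around the origin, and it is an intersection of disks of radius at most $2$. If such a disk contains $x$ and $x'$, then by the parallelogram law it contains the disk of radius $\norm{x-x'}^2/16$ around their midpoint. So every proper face of $F_\omega$ is a point.

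The set $T\coloneqq\{t_\omega\mid\omega\in\Omega\}$ is compact, and therefore so is
\[
Z\coloneqq\bigcup_{\omega\in\Omega}F_\omega=\{(x,t,t^2)\mid t\in T,\ f(x,t)\le0\}.
\]
By \eqref{eq:snow} we have $f(u_\nu,t_\nu)\le0$, and by \eqref{eq:side} we have $\dist(t_\nu,T)\le3d_\nu$. So all accumulation points of the $p_\nu$ lie in $Z$, and
\[
D\coloneqq\conv\bigl(Z\cup\{p_\nu\mid\nu\in W\}\bigr)
\]
is compact. On $D$ we have $f\le0$, $\norm x\le3$ and $z^2\le s\le1$. The function $s-z^2$ is concave, strictly so in $z$, and it is positive at each $p_\nu$. Hence $D\cap\{s=z^2\}=Z$, and every convex subset of $Z$ lies in a single $F_\omega$.

Now let
\[
g(p)\coloneqq\tfrac12(s-z^2)-\dist(p,D),\qquad C\coloneqq\{g\ge0\}.
\]
The function $g$ is concave, nonnegative on $D$ and positive at each $p_\nu$, and $D\cap\{g=0\}=Z$. On $C$ we have $2\dist(p,D)\le s\le1+\dist(p,D)$, so $\dist(p,D)\le1$. Thus $C$ is compact and $\norm x\le4$ on $C$. We fix a set $E$ given by Lemma~\ref{lem:sandwich} and put
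\[
\K\coloneqq\K(E)\subset\R^5 .
\]

For $|\tau|\le1/999$, the affine function
\[
h_\tau(p)\coloneqq s-2\tau z+\tau^2=(s-z^2)+(z-\tau)^2
\]
is $2$-Lipschitz. Since $E\subseteq C$, it satisfies
\begin{equation}\label{eq:close}
\dist(p,D)\le\tfrac12h_\tau(p)\qquad\forall p\in E.
\end{equation}

\begin{proposition}\label{prop:E}
The set $E$ has the following properties.
\begin{enumerate}[$(i)$]
\item Its proper faces with more than one point are exactly the sets $F_\omega$, $\omega\in\Omega$.
\item $\dist(p,F_\omega)\le25\dist(p,\aff F_\omega)$ for all $p\in E$ and $\omega\in\Omega$.
\item For each $\nu\in W$, the affine function $y_\nu(p)\coloneqq1-\langle u_\nu,x\rangle-d_\nu+3\eta_\nu h_{t_\nu}(p)$ is nonnegative on $E$.
\end{enumerate}
In particular, $\K$ is amenable.
\end{proposition}
\begin{proof}
$(i)$ The function $h_{t_\omega}$ is nonnegative on $E$. If it vanishes at $p\in E$, then $p\in D$ by \eqref{eq:close}, and $s=z^2$ and $z=t_\omega$. So it exposes $F_\omega$. Conversely, a proper face with more than one point is a union of nondegenerate segments in $\partial E$. It is therefore a convex subset of $Z$ and lies in some $F_\omega$. It is then a face of $F_\omega$ with more than one point, so it equals $F_\omega$.

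$(ii)$ Put $t\coloneqq t_\omega$ and $\delta\coloneqq\dist(p,\aff F_\omega)=\norm{(z-t,s-t^2)}$. As $h_t$ vanishes on $\aff F_\omega$, we have $h_t(p)\le2\delta$, and \eqref{eq:close} gives $\dist(p,D)\le\delta$. Hence $f(x,z)\le2\delta$ and $f(x,t)\le3\delta$. Since $f(0,t)\le-1/2$, convexity shows that $x/(1+6\delta)\in S_\omega$. Therefore $\dist(p,F_\omega)\le\delta+6\delta\norm x\le25\delta$.

$(iii)$ Put $a(p)\coloneqq1-\langle u_\nu,x\rangle-d_\nu$ and $h\coloneqq h_{t_\nu}$. The function $a+\eta_\nu h$ vanishes at $p_\nu$. Every other generator of $D$ has the form $(x,t_\sigma,s)$ with $\sigma\neq\nu$ and $f(x,t_\sigma)\le0$. By \eqref{eq:gap},
\[
1+\langle u_\nu,x\rangle\le\norm{x+u_\nu}\le2-|t_\sigma-t_\nu|\le2-d_\nu ,
\]
so $a\ge0$ at that generator. Thus $a+\eta_\nu h\ge0$ on $D$. This function is $(1+2\eta_\nu)$-Lipschitz, so \eqref{eq:close} gives $a+\eta_\nu h\ge-(\frac12+\eta_\nu)h\ge-2\eta_\nu h$ on $E$.

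Amenability follows from $(i)$, $(ii)$ and Lemma~\ref{lem:amen}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In view of Proposition~\ref{prop:E}, the theorem follows from the next two propositions.

\begin{proposition}\label{prop:notslice}
The cone $\K$ is not a slice of any p-exposed cone.
\end{proposition}

The idea is that the point $p_\nu$ forces $\hat y_\nu\circ B_F$ to increase along the parabola when $F$ is just to the left of $t_\nu$, and to decrease when $F$ is just to the right. This separates the maps $B_F$ from one another.

\begin{proof}
Suppose otherwise, and apply Lemma~\ref{lem:slice}. For $\omega\in\Omega$, let $B_\omega:\R^5\to\R^N$ be the map associated with the face $\K(F_\omega)$. In the coordinates $(l,x,z,s)$ put
\[
e_\omega\coloneqq(1,0,t_\omega,t_\omega^2),\qquad v_\omega\coloneqq(0,0,1,2t_\omega),\qquad b_\omega\coloneqq B_\omega v_\omega .
\]
Then $e_\omega\in\relint\K(F_\omega)$. Let $c_\omega$ be the corresponding constant in Lemma~\ref{lem:slice}$(iii)$.

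The sets $\{\omega\mid c_\omega\le c\}$, $c\in\mathbb N$, cover the compact metrizable space $\Omega$. By Baire's theorem, the closure of one of them has nonempty interior. So there are $c\ge1$ and $\nu_0\in W$ such that every word beginning with $\nu_0$ can be continued to some $\omega\in\Omega$ with $c_\omega\le c$.

Take $n\ge|\nu_0|$ so large that
\begin{equation}\label{eq:nlarge}
2^n>(1+24c)^N\quad\text{and}\quad 27\eta_\nu d_\nu+18c\,d_\nu+2c/\eta_\nu\le\tfrac12\ \text{ whenever }|\nu|\ge n .
\end{equation}
Fix a word $\mu$ of length $n$ beginning with $\nu_0$. For each word of length $2n$ beginning with $\mu$, choose one continuation $\omega\in\Omega$ with $c_\omega\le c$. This gives a set $\Gamma\subset\Omega$ with $2^n$ elements.

Let $\nu$ be a word beginning with $\mu$, with $n\le|\nu|<2n$. For every $\omega\in\Gamma$, \eqref{eq:scales} gives $|t_\omega-t_\nu|\le3\cdot1000^{-n-1}$. Since $\eta_\nu\le4^n$,
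\[
y_\nu(e_\omega)=1-d_\nu+3\eta_\nu(t_\omega-t_\nu)^2\le2 .
\]
As $\norm{v_\omega}\le2$, we conclude that
\begin{equation}\label{eq:upper}
\norm{\hat y_\nu\circ B_\omega}\le2c\quad\text{and}\quad|\hat y_\nu(b_\omega)|\le4c\qquad\forall\omega\in\Gamma .
\end{equation}

Suppose in addition that $\omega\in\Gamma$ begins with $\nu$, and put $\Delta\coloneqq t_\nu-t_\omega$. Then
\[
(1,p_\nu)=(1,u_\nu,t_\omega,t_\omega^2)+\Delta v_\omega+(\Delta^2+d_\nu/\eta_\nu)\,(0,0,0,1).
\]
We apply $\hat y_\nu\circ B_\omega$ to this identity. The left-hand side gives a nonnegative number by Lemma~\ref{lem:slice}$(i)$. The first vector on the right lies in $\lspan\K(F_\omega)$, so by Lemma~\ref{lem:slice}$(ii)$ it contributes $-d_\nu+3\eta_\nu\Delta^2$. Using \eqref{eq:upper} for the last term, we obtain
\[
0\le-d_\nu+3\eta_\nu\Delta^2+\Delta\,\hat y_\nu(b_\omega)+2c(\Delta^2+d_\nu/\eta_\nu).
\]
By \eqref{eq:side}, $|\Delta|\le3d_\nu$, so \eqref{eq:nlarge} yields $\Delta\,\hat y_\nu(b_\omega)\ge d_\nu/2$. The sign of $\Delta$ is $-\omega_{|\nu|+1}$, again by \eqref{eq:side}. Hence
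\begin{equation}\label{eq:lower}
-\omega_{|\nu|+1}\,\hat y_\nu(b_\omega)\ge\tfrac16 .
\end{equation}

Now let $\omega\ne\omega'$ be in $\Gamma$ and let $\nu$ be their longest common prefix. Then $\nu$ begins with $\mu$, we have $n\le|\nu|<2n$, and $\omega_{|\nu|+1}=-\omega'_{|\nu|+1}$. By \eqref{eq:lower},
\[
|\hat y_\nu(b_\omega)-\hat y_\nu(b_{\omega'})|\ge\tfrac13 .
\]
Together with \eqref{eq:upper}, this allows us to apply Lemma~\ref{lem:pack} to $(b_\omega)_{\omega\in\Gamma}$ with $\alpha=4c$ and $\beta=1/3$. We get $2^n\le(1+24c)^N$, contrary to \eqref{eq:nlarge}.
\end{proof}

To obtain $\K$ as an image, we pull the faces $F_\omega$ apart by recording $\theta_\omega$ as a new coordinate. This is an elementary instance of the snowflake embeddings of Assouad \cite{A83}.

\begin{proposition}\label{prop:image}
The cone $\K$ is a linear image of a p-exposed cone in $\R^7$.
\end{proposition}
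\begin{proof}
The map $\omega\mapsto t_\omega$ is a homeomorphism onto $T$, so there is a continuous function $\vartheta:\R\to[-1,1]$ with $\vartheta(t_\omega)=\theta_\omega$ for all $\omega\in\Omega$. For $p=(x,z,s)\in E$ let
\[
\rho(p)\coloneqq\inf_{\omega\in\Omega}\bigl(\dist(p,F_\omega)+(\vartheta(z)-\theta_\omega)^2\bigr),\qquad
\Lambda(p)\coloneqq\bigl(p,\;\vartheta(z),\;\vartheta(z)^2+\rho(p)\bigr).
\]
The function $\rho$ is the infimum of an equicontinuous family, so it is continuous. It vanishes exactly on $Z$. In particular, $\Lambda$ is affine on $F_\omega$, with image $F'_\omega\coloneqq F_\omega\times\{(\theta_\omega,\theta_\omega^2)\}$.

Write points of $\R^6$ as $r=(p,\alpha,\beta)$ and let $D'\coloneqq\conv\Lambda(E)$. Let $g_E$ be one minus the gauge of $E$ about an interior point, and put
\[
g'(r)\coloneqq\min\bigl\{g_E(p),\ \tfrac12(\beta-\alpha^2)-\dist(r,D')\bigr\}.
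\]
This function is concave, nonnegative on $D'$, and positive at $\Lambda(p)$ when $p$ is interior to $E$. The set $\{g'\ge0\}$ is compact for the same reason as $C$. Let $E'$ be given by Lemma~\ref{lem:sandwich} for $g'$ and $D'$. The map $r\mapsto p$ sends $E'$ onto $E$, so it suffices to show that $\K(E')$ is p-exposed.

We first find the faces of $E'$. Let $r=(p,\alpha,\beta)\in D'$ satisfy $g'(r)=0$, and write $r$ as a convex combination of points $\Lambda(p_i)$ with positive weights. Either $p\in\partial E$ or $\beta=\alpha^2$. In the second case all the $p_i$ lie in $Z$ and have the same value of $\vartheta$, so they lie in one $F_\omega$. In both cases the $p_i$ lie in one proper face of $E$. By Proposition~\ref{prop:E}$(i)$, $\Lambda$ is affine on that face, so $r=\Lambda(p)$ with $p\in\partial E$. A nondegenerate segment in $\partial E'$ is therefore the image under $\Lambda$ of a nondegenerate segment in $\partial E$, and it lies in some $F'_\omega$. As before, it follows that each proper face of $E'$ is a point or one of the $F'_\omega$.

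The faces $\{0\}$ and $\K(E')$ need no argument. If $r_0$ is an extreme point of $E'$, the map $(l,r)\mapsto l\,(1,r_0)$ projects $\K(E')$ onto the corresponding ray. It remains to treat $F'_\omega$. Let
\[
H(r)\coloneqq\beta-2\theta_\omega\alpha+\theta_\omega^2=(\beta-\alpha^2)+(\alpha-\theta_\omega)^2 .
\]
By Proposition~\ref{prop:E}$(ii)$ and \eqref{eq:snow}, each point of $F_{\omega'}$ is within distance $50|t_\omega-t_{\omega'}|\le5(\theta_\omega-\theta_{\omega'})^2$ of $F_\omega$. So for $p\in E$ and $\omega'\in\Omega$,
\[
\dist(p,F_\omega)\le\dist(p,F_{\omega'})+10(\vartheta(z)-\theta_{\omega'})^2+10(\vartheta(z)-\theta_\omega)^2 .
\]
Taking the infimum over $\omega'$ shows that $\dist(p,F_\omega)\le10H(r)$ for $r\in\Lambda(E)$. By convexity this holds on $D'$. The function $H$ is $3$-Lipschitz, and $\dist(r,D')\le H(r)/2$ on $E'$. Hence $\dist(p,F_\omega)\le26H(r)$ on $E'$.

Put $k\coloneqq(t_\omega,t_\omega^2,\theta_\omega,\theta_\omega^2)$ and, for $v=(l,x,z,s,\alpha,\beta)\in\R^7$, define
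\[
P(v)\coloneqq(l,x,lk)+52H(v)\,(1,0,k).
\]
The linear map $P$ takes values in $\lspan\K(F'_\omega)$ and fixes this subspace pointwise. If $v\in\{1\}\times E'$, we can write $x=x'+52H(v)x''$ with $x'\in S_\omega$ and $\norm{x''}\le1/2$. Then $x''\in S_\omega$, and
\[
P(v)=(1,x',k)+52H(v)(1,x'',k)\in\K(F'_\omega).
\]
Thus $P$ projects $\K(E')$ onto $\K(F'_\omega)$.
\end{proof}

\section{Intersections within five-dimensional space}\label{sec:count}

We now keep the ambient space fixed and count the cones that are needed. As in \cite[Section~4.1]{LRS25}, we constrain projections by testing them along curves that end in a three-dimensional face.

\subsection{The key construction}

We use the coordinates $(l,x_1,x_2,z,s)$ on $\R^5$ and also regard them as linear functionals. Let $e_z\coloneqq(0,0,0,1,0)$ and $U\coloneqq\{z=s=0\}$. The building block is
\[
\mathcal Q\coloneqq\left\{(l,\gamma,z,s)\in\R^4\ \middle|\ \begin{pmatrix}s&z&0\\z&l&z\\0&z&\gamma\end{pmatrix}\succeq0\right\},
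\]
which is p-exposed by (F1)--(F3). For $s,\gamma>0$, taking a Schur complement shows that membership in $\mathcal Q$ is equivalent to $l\ge z^2/s+z^2/\gamma$.

Let $M$ be a symmetric matrix whose entries are linear forms in $(l,x_1,x_2,z)$. Let $\lambda$ be its smallest eigenvalue, regarded as a function on $\R^5$. Define the spectrahedral cone
\[
\K_M\coloneqq\left\{(l,x_1,x_2,z,s)\ \middle|\ \begin{pmatrix}sI&zI&0\\zI&lI&zI\\0&zI&M\end{pmatrix}\succeq0\right\}.
\]
Diagonalizing $M$ shows that a point lies in $\K_M$ if and only if $(l,\lambda,z,s)\in\mathcal Q$.

Suppose that $q\in U\cap\{l=1\}$ is such that $M(q)\succeq0$ has a one-dimensional kernel, spanned by a unit vector $\xi$. Then $\lambda$ is smooth near $q$, and its differential at $q$ is
\[
\xi^\intercal M\xi=\ell_q+\varphi_qz ,
\]
where $\ell_q$ is a linear form in $(l,x_1,x_2)$ and $\varphi_q\in\R$. Note that $\ell_q(q)=0$. We call such a point $q$ \emph{regular} if $\varphi_q\ne0$ and $\ell_q$ is not a multiple of $l$.

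\begin{proposition}\label{prop:cover}
Suppose that $\K_M=\LL_1\cap\dots\cap\LL_m$, where each $\LL_j\subseteq\R^5$ is p-exposed. Then there are $w_1,\dots,w_m\in\R^5$ such that every regular point $q$ satisfies $\ell_q(w_j)=\varphi_q$ for some $j$.
\end{proposition}
\begin{proof}
Let $F\coloneqq\K_M\cap U$ and let $G_j$ be the smallest face of $\LL_j$ containing $F$. Choose a projection $P_j$ with $P_j(\LL_j)=G_j$, and put $w_j\coloneqq P_je_z$.

Fix a regular point $q$, and choose a vector $d$ in the $(x_1,x_2)$-plane with $\ell_q(d)=1$. For small $\varepsilon>0$ we have $\lambda(q+\varepsilon d)>0$. It follows that $F$ spans $U$ and that $\K_M$ has nonempty interior. So $P_j$ fixes $U$ pointwise and has range $\lspan G_j$. By the implicit function theorem there is a smooth function $\chi$, defined near the origin with $\chi(0,0)=0$, such that the point
\[
p(z,s,\gamma)\coloneqq q+\chi(z,\gamma)\,d+(0,0,0,z,s)
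\]
satisfies $\lambda=\gamma$. Moreover, $\partial_z\chi(0,0)=-\varphi_q$.

We first claim that
\begin{equation}\label{eq:unique}
y\in\K_M^*\ \text{ and }\ y=\ell_q\text{ on }U\quad\Longrightarrow\quad y(e_z)=\varphi_q .
\end{equation}
Indeed, the curve $z\mapsto p(z,2z^2,2z^2)$ lies in $\K_M$ for small $z$ of either sign. It passes through $q$ with velocity $e_z-\varphi_qd$. The functional $y$ is nonnegative on this curve and vanishes at $q$, so it vanishes on the velocity. This proves \eqref{eq:unique}.

Next, for small $b>0$ put $a\coloneqq-\varphi_qb^2/2\ne0$ and
\[
p_b\coloneqq p\left(-\frac a{1+b},\ \frac{a^2}{1+b},\ \frac{a^2}{b(1+b)}\right).
\]
Then $p_b\to q$ as $b\to0$. Near $p_b$ both $s$ and $\lambda$ are positive, so there $\K_M$ is described by the smooth inequality $l-z^2/s-z^2/\lambda\ge0$. Equality holds at $p_b$, where $z/s=-1/a$ and $z/\lambda=-b/a$. The differential of the left-hand side at $p_b$, multiplied by $a^2$, is
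\[
y_b\coloneqq s+2a(1+b)z+a^2l+b^2\,\mathrm d\lambda_{p_b}\ne0 .
\]
Hence $p_b\in\partial\K_M$, and every nonzero element of $\K_M^*$ that vanishes at $p_b$ is a positive multiple of $y_b$. The point $p_b$ lies on the boundary of some $\LL_j$, and a functional supporting $\LL_j$ there also supports $\K_M$. So $y_b\in\LL_j^*$ for this $j$.

We pass to a sequence $b\to0$ along which $j$ is constant. Along it,
\[
y_b\to s,\qquad b^{-2}(y_b-s)\to-\varphi_qz+(\ell_q+\varphi_qz)=\ell_q .
\]
The first limit gives $s\in\LL_j^*$. Since $s$ vanishes on $F$, it vanishes on $G_j$, and so $s\circ P_j=0$. The second limit now gives $b^{-2}\,y_b\circ P_j\to\ell_q\circ P_j$. Each $y_b\circ P_j$ is nonnegative on $\LL_j\supseteq\K_M$, so $\ell_q\circ P_j\in\K_M^*$. This functional agrees with $\ell_q$ on $U$, and \eqref{eq:unique} yields $\ell_q(w_j)=\varphi_q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

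For $r\ge1$ let
\[
M_r\coloneqq\diag(\gamma_1,\dots,\gamma_r),\qquad\gamma_i\coloneqq x_2-2ix_1+i^2l+i^3z .
\]
Then $\K_{M_r}$ is the intersection of the cones $\{(l,\gamma_i,z,s)\in\mathcal Q\}$ for $1\le i\le r$. Each of these is linearly isomorphic to $\mathcal Q\times\R$, and hence is p-exposed. Let $m(r)$ be the least number of p-exposed cones in $\R^5$ whose intersection is $\K_{M_r}$. We have
\begin{equation}\label{eq:steps}
m(1)=1,\qquad m(r+1)\le m(r)+1 .
\end{equation}

At $q_i\coloneqq(1,i,i^2,0,0)$ we have $\gamma_k=(i-k)^2$. So $q_1,\dots,q_r$ are regular, with $\ell_{q_i}=x_2-2ix_1+i^2l$ and $\varphi_{q_i}=i^3$. For fixed $w$, the equation $\ell_{q_i}(w)=i^3$ is a cubic equation in $i$ and has at most three solutions. Proposition~\ref{prop:cover} gives $m(r)\ge r/3$. Together with \eqref{eq:steps}, this shows that $m(r)$ takes every positive integer value, which proves the first assertion.

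For the second assertion take
\[
M_\infty\coloneqq\begin{pmatrix}l&x_1&x_2\\x_1&l&z\\x_2&z&l\end{pmatrix},\qquad q_\tau\coloneqq(1,\cos\tau,\sin\tau,0,0),\quad 0<\tau<\pi/2 .
\]
The matrix $M_\infty(q_\tau)$ has eigenvalues $0,1,2$, and its kernel is spanned by the unit vector $(1,-\cos\tau,-\sin\tau)/\sqrt2$. So $q_\tau$ is regular, with
\[
\ell_{q_\tau}=l-x_1\cos\tau-x_2\sin\tau,\qquad\varphi_{q_\tau}=\cos\tau\sin\tau .
\]
For fixed $w$, the difference $\ell_{q_\tau}(w)-\varphi_{q_\tau}$ is a trigonometric polynomial in $\tau$ of degree exactly two, so it has finitely many zeros in $(0,\pi/2)$. By Proposition~\ref{prop:cover}, $\K_{M_\infty}$ is not an intersection of finitely many p-exposed cones in $\R^5$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
For $n\le4$ the claim is (F3). The cone $\K_{M_\infty}$ is a slice of the cone of $9\times9$ positive semidefinite matrices, so it belongs to $\mathsf S(5)$. The case $n=5$ therefore follows from Theorems~\ref{thm:main} and~\ref{thm:count}.

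For $n>5$, replace each example $\K_0$ by $\K_0\times\R^{n-5}$. Membership in any of the classes passes from $\K_0$ to this product. It also passes back. For $\mathsf S$ this holds because $\K_0$ is a slice of the product. For $\mathsf P_m$, note that a p-exposed cone containing the product has the form $\LL\times\R^{n-5}$, where $\LL\supseteq\K_0$ has nonempty interior. If $P$ projects this cone onto a face $G\times\R^{n-5}$, then the first component of $v\mapsto P(v,0)$ projects $\LL$ onto $G$. So $\LL$ is p-exposed.
\end{proof}

\section{Conclusions and Some Open Questions}\label{sec:conc}

All the classes in \eqref{eq:chain} separate in the first dimension in which amenability and p-exposedness differ. We close with three questions that the proofs leave open.

The cone of Theorem~\ref{thm:main} is built from a Cantor set, while the cones of Theorem~\ref{thm:count} are semialgebraic.
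\begin{quote}
\textbf{Question~1}. Is every semialgebraic amenable cone in $\R^5$ a slice of a p-exposed cone?
\end{quote}
The use of Baire's theorem requires uncountably many faces.
\begin{quote}
\textbf{Question~2}. Suppose that an amenable cone can be projected onto all but countably many of its faces. Is it a slice of a p-exposed cone?
\end{quote}
Finally, the proof of Proposition~\ref{prop:image} relies on the faces $F_\omega$ being disjoint and depending on one real parameter.
\begin{quote}
\textbf{Question~3}. Is every amenable cone in $\R^5$ a linear image of a p-exposed cone?
\end{quote}

\end{document}
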